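# Sharp Bayesian Differential Privacy with Unbounded Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the privacy of samples from an unmodified Bayesian posterior when likelihood ratios are unbounded. Under the stochastic Lipschitz condition of Dimitrakakis et al. (2017), we replace their $(0,\delta)$ guarantee by an $(\epsilon,\delta)$ guarantee with optimal leading constants. It depends only logarithmically on their data-dependent constant. We then remove that constant, and every Lipschitz condition, for likelihoods built from concave factors, such as mixtures of arbitrary known components. For these models we determine the worst-case privacy exactly: in every dimension and at every sample size, it equals that of a pair of Beta distributions. The required prior exists on every bounded convex parameter set, and on the simplex it is the Dirichlet prior. For affine models in dimension $d$, it makes $N$ samples $(\epsilon,\delta)$-private at an expected cost of $O(dN\ln(1/\delta)/\epsilon^2)$ in log-likelihood. We prove that no prior improves this worst-case cost by more than a constant factor.

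## 1 Introduction

Bayesian inference ends with a posterior distribution, and a draw from it is already a randomised function of the data. When the data are sensitive, one may hope that this randomness is enough for differential privacy.

Dimitrakakis et al. (2017) showed that it can be. Their main theorem has two parts. If the log-likelihood is $L$-Lipschitz in the data for every parameter, one sample is $(2L,0)$-private. If the Lipschitz constant only has an exponential tail under the prior, with offset $L_0$ and rate $c$, then the posteriors for datasets at distance $\rho$ differ in total variation by at most

$$\sqrt{C(1+2L_0+1/c)\,\rho/2}. \tag{1}$$

Here $C$ bounds the ratio of the likelihood to the marginal likelihood. The first part usually requires trimming the prior. The second does not, but at $\rho=1$ it is vacuous once $C\ge2$, and $C$ typically grows with the number of records.

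Later guarantees that do not degrade with the number of records rely on one of three properties. The likelihood ratio may be bounded (Wang et al., 2015). Its logarithm may be Lipschitz in the parameter, with a strongly log-concave posterior (Minami et al., 2016; Gopi et al., 2022, 2023). Or the posterior may have a conjugate form (Geumlek et al., 2017; Ponnoprat, 2023). Zhou and Liu (2026) unify these analyses. All three properties can fail for a model as simple as mixture weights under a Dirichlet prior. We show that concavity alone determines the worst-case privacy of such models.

*Summary of setting.* A statistician $\mathscr B$ holds data $x$ and communicates with an untrusted party $\mathscr A$.

1. $\mathscr B$ publishes a model and a prior $\xi$.
2. $\mathscr B$ draws $N$ independent samples from the exact posterior.
3. $\mathscr A$ receives these samples, or answers computed from them.

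The data need not come from the model. Our contributions are as follows.

- Under the hypotheses behind (1), we prove privacy with $\epsilon=2L_0+c^{-1}\ln(eC^2/\delta)$. The coefficients of $L_0$, $\ln C$ and $\ln(1/\delta)$ are all optimal.
- Our main result gives the exact worst-case privacy curve for likelihoods with concave factors. It involves no Lipschitz constant, no constant $C$, no dimension and no sample size.
- We construct a prior with this guarantee on every bounded convex parameter set.
- We determine, up to constants, the best trade-off between privacy, number of samples and fit that a prior can achieve for affine models. Dimitrakakis et al. left the effect of a private prior on learning as an open direction.

*Paper organisation.* Section 2 gives the assumptions and Section 3 treats robustness. Section 4 contains the privacy theorem, the utility bound and the lower bounds. Section 5 gives examples and Section 6 discusses related work. The longer proofs are in Appendices A and B.

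## 2 Problem Setting

### 2.1 Definitions and Notation

Let $\mathcal S$ be a set of datasets with a pseudo-metric $\rho$, and let $\{p_\theta:\theta\in\Theta\}$ be densities on $\mathcal S$. For a prior $\xi$, the marginal likelihood is $\phi(x)=\int p_\theta(x)\,d\xi(\theta)$, assumed positive and finite. The posterior is $d\xi_x=p_\theta(x)\,d\xi/\phi(x)$, and $\xi_x^N$ is the law of $N$ independent samples from it. We write $D$ for the KL divergence and $D_\lambda$ for the Rényi divergence of order $\lambda$. For $\epsilon\in\mathbb R$, let

$$H_\epsilon(P\|Q)=\sup_B\{P(B)-e^\epsilon Q(B)\}.$$

When $P\ll Q$, this equals $\mathbb E_Q(dP/dQ-e^\epsilon)_+$.

**Definition 1.** A mechanism $x\mapsto P_x$ is *$(\epsilon,\delta)$-differentially private* if $H_\epsilon(P_x\|P_y)\le\delta$ whenever $y$ is obtained from $x$ by replacing one record. It is *$(\epsilon,\delta)$-differentially private under $\rho$* if $H_{\epsilon\rho(x,y)}(P_x\|P_y)\le\delta\rho(x,y)$ for all $x,y$.

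The first notion is standard (Dwork and Roth, 2014). The second is the version used by Dimitrakakis et al.

**Example 1 (Mixture weights).** Fix densities $f_0,\dots,f_d$ on any space, and discard the points where all of them vanish. Let $\Theta$ be the open simplex, and let records be independent with density $\sum_j\theta_jf_j$. Distinct point masses give the categorical model. For normal components, the log-likelihood of a record is unbounded at every $\theta$.

### 2.2 Our Main Assumptions

Let $\ell(\theta)\in[0,\infty]$ be the infimum of those $L\ge0$ for which $p_\theta(x)\le e^{L\rho(x,y)}p_\theta(y)$ for all $x,y$. The first assumption is the one behind (1), without the restriction $c>1$.

**Assumption 1 (Stochastic Lipschitz continuity).** There are $c,L_0>0$ and $C<\infty$ such that $\xi(\ell>L)\le e^{-c(L-L_0)}$ for all $L\ge L_0$, and $p_\theta(x)\le C\phi(x)$ for all $\theta,x$.

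The next two assumptions together form an alternative to Assumption 1. In both, $\Theta\subset\mathbb R^d$ is nonempty, bounded, open and convex. A *chord* is a nonempty intersection of $\Theta$ with a line. We parameterise it as $\theta(t)=(1-t)u+tv$, where $t\in(0,1)$ and $u,v\in\partial\Theta$.

**Assumption 2 (Concave factors).** For all $x,y$, with $k=\rho(x,y)$, there are a positive log-concave function $r$ and positive concave functions $a,b$ on $\Theta$ such that

$$p_\theta(x)=r(\theta)a(\theta)^k,\qquad p_\theta(y)=r(\theta)b(\theta)^k.$$

**Assumption 3 ($\alpha$-barrier prior).** For a given $\alpha\ge1$, the prior has a positive density $\xi$ such that $\xi(\theta(t))/(t(1-t))^{\alpha-1}$ is log-concave on every chord.

For $\alpha=1$, this says only that the prior is log-concave. Assumption 2 can be checked one factor at a time.

**Lemma 2.** Suppose $p_\theta(x)=\prod_{i=1}^m f_{i,x}(\theta)^\kappa$, where $\kappa>0$ and each $f_{i,x}$ is positive and concave. If $\rho(x,y)\ge\kappa\,\#\{i:f_{i,x}\ne f_{i,y}\}$ for all $x,y$, then Assumption 2 holds.

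*Proof.* Let $r$ be the product of the common factors. Over the remaining indices, put $a=\prod f_{i,x}^{\kappa/k}$ and $b=\prod f_{i,y}^{\kappa/k}$. The exponents sum to at most one, so these products are concave. ∎

We call a model *affine* if its records are independent and the likelihood of each is a positive affine function of $\theta$. Example 1 is affine. Affine models satisfy Assumption 2 with the Hamming distance. More generally, if the negative log-likelihood of each record is $(1/\kappa)$-exp-concave, the assumption holds with $\kappa$ times the Hamming distance.

#### 2.2.1 Necessary Conditions

The symmetric Dirichlet prior $\mathrm{Dir}(\alpha)$ satisfies Assumption 3 when $\alpha\ge1$ (Lemma 12). For directly observed categories, it also gives some privacy when $\alpha<1$ (Geumlek et al., 2017). For general mixtures, the restriction $\alpha\ge1$ is necessary.

**Proposition 3.** For each $\alpha\in(0,1)$, there is a mixture model on a finite alphabet with the following property. Under the prior $\mathrm{Dir}(\alpha)$, there are neighbouring datasets $x_m,y_m$ such that $H_\epsilon(\xi_{x_m}\|\xi_{y_m})\to1$ as $m\to\infty$, for every $\epsilon$.

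#### 2.2.2 The Choice of Prior

Let $V(\theta)$ be the volume of the polar body

$$(\Theta-\theta)^\circ=\{z:\langle z,\theta'-\theta\rangle\le1\text{ for all }\theta'\in\Theta\}.$$

The function $\ln V$ is the universal barrier of Nesterov and Nemirovskii (1994). Since $\Theta$ is bounded, $V$ is bounded away from zero, so we may define the prior

$$\xi^{(\alpha)}(\theta)\propto V(\theta)^{1-\alpha},\qquad \alpha\ge1.$$

**Theorem 4.** On every bounded open convex set, $\xi^{(\alpha)}$ is an $\alpha$-barrier prior. On the simplex it is $\mathrm{Dir}(\alpha)$.

### 2.3 Summary of Results

For an affine model with an $\alpha$-barrier prior, a posterior sample reveals no more about one record than it would in the Beta–Bernoulli model with prior $\mathrm{Beta}(\alpha,\alpha)$ and a single observation. Under $\xi^{(\alpha)}$, the sample loses at most $\alpha d$ in expected log-likelihood. Choosing $\alpha$ of order $N\ln(1/\delta)/\epsilon^2$ gives privacy for $N$ samples, at a cost that is optimal up to a constant factor.

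## 3 Robustness of the Posterior Distribution

Under Assumption 1, Dimitrakakis et al. bound $D(\xi_x\|\xi_y)$ by $C(1+2L_0+1/c)\rho(x,y)$. The dependence on $C$ can be made logarithmic. Put $L_*=L_0+c^{-1}\ln C$.

**Theorem 5.** Under Assumption 1, with $\rho=\rho(x,y)$,

$$D(\xi_x\|\xi_y)+D(\xi_y\|\xi_x)\le\min\{2(L_*+1/c)\rho,\ (L_*+2/c)^2\rho^2\}.$$

By Pinsker's inequality, the total variation distance is at most

$$\min\Big\{\sqrt{(L_*+1/c)\rho/2},\ (L_*+2/c)\rho/2\Big\}.$$

Since $C\ge1$ and $1+\ln C\le C$, this is smaller than (1) whenever $\rho>0$.

## 4 Privacy and Utility

### 4.1 Differential Privacy of Posterior Distributions

Define

$$P_{\alpha,k}=\mathrm{Beta}(\alpha+k,\alpha),\qquad Q_{\alpha,k}=\mathrm{Beta}(\alpha,\alpha+k).$$

**Theorem 6.** Let $x,y\in\mathcal S$ and $k=\rho(x,y)>0$.

1. Under Assumption 1, for every $\delta\in(0,1]$,
$$H_{\epsilon k}(\xi_x\|\xi_y)\le\frac{k}{k+c}\,\delta,\qquad\text{where }\ \epsilon=2L_0+\frac1c\ln\frac{eC^2}{\delta}.$$
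In particular, if $c\ge1$, the posterior is $(\epsilon,\delta)$-differentially private under $\rho$.

2. Under Assumptions 2 and 3, for every $\epsilon\in\mathbb R$,
$$H_\epsilon(\xi_x\|\xi_y)\le H_\epsilon(P_{\alpha,k}\|Q_{\alpha,k}). \tag{2}$$

For $\alpha=1$, direct integration gives

$$H_\epsilon(P_{1,k}\|Q_{1,k})=1-(1+e^{-\epsilon/k})^{-k}. \tag{3}$$

Thus every affine model with a log-concave prior is $(\epsilon,1/(1+e^\epsilon))$-private for all $\epsilon\ge0$.

Inequality (2) is attained at every $\epsilon$ simultaneously. Take the categorical model with $d\ge2$, the prior $\mathrm{Dir}(\alpha)$, and integers $n\ge k$. Let $x$ have $k$ records in category 0 where $y$ has them in category 1, and put the other $n-k$ records in category 2. Then $d\xi_x/d\xi_y=(T/(1-T))^k$, where $T=\theta_0/(\theta_0+\theta_1)$ has law $Q_{\alpha,k}$ under $\xi_y$. This is exactly the likelihood ratio of the Beta pair.

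### 4.2 Posterior Sampling Mechanism

The comparison extends to several samples without loss. Let $\psi_1=(\ln\Gamma)''$.

**Corollary 7.** Under Assumptions 2 and 3, let $k=\rho(x,y)>0$ and $N\ge1$.

1. $H_\epsilon(\xi_x^N\|\xi_y^N)\le H_\epsilon(P_{\alpha,k}^N\|Q_{\alpha,k}^N)$ for every $\epsilon$.
2. For $1<\lambda<1+\alpha/k$,
$$D_\lambda(\xi_x^N\|\xi_y^N)\le\frac N{\lambda-1}\ln\frac{\Gamma(\alpha+\lambda k)\Gamma(\alpha-(\lambda-1)k)}{\Gamma(\alpha+k)\Gamma(\alpha)}\le N\lambda k^2\psi_1(\alpha-(\lambda-1)k).$$
3. If $k\ge1$, $0<\epsilon\le1$, $0<\delta\le1/e$ and $\alpha\ge1+8Nk^2\ln(1/\delta)/\epsilon^2$, then $H_\epsilon(\xi_x^N\|\xi_y^N)\le\delta$.

The categorical example gives equality in part 1 and in the first inequality of part 2.

### 4.3 Trading off Utility and Privacy

We measure the fit of a parameter by its regret over the whole dataset,

$$R_x(\theta)=\sup_{\theta'\in\Theta}\ln p_{\theta'}(x)-\ln p_\theta(x).$$

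In the categorical model, this is $n$ times the KL divergence from the empirical distribution to $\theta$.

**Lemma 8.** If $p_\theta(x)$ is positive and log-concave in $\theta$, and the prior is $\xi^{(\alpha)}$, then $\mathbb E_{\xi_x}e^{sR_x}\le(1-s)^{-\alpha d}$ for $0<s<1$. Consequently, $\mathbb E_{\xi_x}R_x\le\alpha d$.

**Theorem 9.** Let $0<\epsilon\le1$, $0<\delta\le1/e$ and $\alpha=1+8N\ln(1/\delta)/\epsilon^2$. For every affine model on $\Theta$ and every sample size, $N$ posterior samples under $\xi^{(\alpha)}$ are $(\epsilon,\delta)$-differentially private. Moreover, for every dataset,

$$\mathbb E_{\xi_x}R_x\le\frac{9dN\ln(1/\delta)}{\epsilon^2}.$$

*Proof.* Lemma 2 and Theorem 4 verify Assumptions 2 and 3, with $k=1$ for neighbours. Apply part 3 of Corollary 7 and Lemma 8. ∎

### 4.4 Lower Bounds

The next bound holds for all priors. They may be discrete or multimodal, and may depend on $n,N,\epsilon,\delta$.

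**Theorem 10.** Consider the categorical model with $d\ge2$ and $n$ records. Let $0<\epsilon\le1$ and $0<\delta\le\epsilon^2/144$. If a prior on the open simplex makes $N$ posterior samples $(\epsilon,\delta)$-differentially private, then

$$\max_x\mathbb E_{\xi_x}R_x\ge10^{-4}\min\Big\{n,\ \frac{dN\ln(1/\delta)}{\epsilon^2}\Big\}.$$

In this range, Theorem 9 is therefore optimal up to a constant once $n\ge dN\ln(1/\delta)/\epsilon^2$. Letting $\delta\to0$ shows that every prior giving $(\epsilon,0)$-privacy with $\epsilon\le1$ has worst-case regret at least linear in $n$.

Part 1 of Theorem 6 is also sharp, up to an additive term that does not depend on $L_0$, $C$ or $\delta$.

**Proposition 11.** Let $c,L_0,k>0$, $C\ge2$, $0<\delta\le1/4$ and

$$\epsilon'<k\Big(2L_0+\frac1c\ln\frac{C^2}{4\delta}\Big)-\ln4.$$

There is a finite model satisfying Assumption 1, with datasets $x,y$ at distance $k$, such that $H_{\epsilon'}(\xi_x\|\xi_y)>\delta$.

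## 5 Examples Satisfying our Assumptions

Many parameter sets carry an explicit barrier prior.

**Lemma 12 (Determinant priors).** Let $A$ be an affine map from $\mathbb R^d$ to Hermitian matrices, and suppose $\Theta=\{\theta:A(\theta)\succ0\}$ is nonempty and bounded. For $\alpha\ge1$, the density proportional to $\det A(\theta)^{\alpha-1}$ is an $\alpha$-barrier prior.

**Lemma 13.** For $\alpha\ge1$, Assumptions 2 and 3 hold in each of the following cases.

1. *Mixture weights.* The model is Example 1, the prior is $\mathrm{Dir}(\alpha)$, and $\rho$ is the Hamming distance.
2. *Quantum state tomography.* The parameter is a positive definite matrix of trace one. Independent records have likelihoods $\operatorname{tr}(E_z\theta)$, with $E_z\succeq0$ nonzero. The prior is proportional to $(\det\theta)^{\alpha-1}$, and $\rho$ is the Hamming distance.
3. *Discrete Bayesian networks.* The network is fully observed. The parameter ranges over positive conditional probability tables, subject to any feasible affine equality constraints. The prior is proportional to the product of all table entries, each raised to the power $\alpha-1$. The metric is $\rho(x,y)=\sum_{i,j}(1+\deg j)\,\mathbb I\{x_{ij}\ne y_{ij}\}$, where $i$ indexes records and $\deg j$ is the out-degree of node $j$.

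The third case uses the metric of Dimitrakakis et al., but needs no lower bound on the conditional probabilities.

## 6 Discussion

The two parts of Theorem 6 serve different purposes. The first strengthens the earlier theorem under its own hypotheses, and Proposition 11 shows that those hypotheses cannot remove $C$. The second removes $C$ by using convexity, and it applies to models in which $\ell(\theta)$ is infinite everywhere. Neither set of hypotheses contains the other.

### 6.1 Related Work

#### 6.1.1 Differential Privacy

Geumlek et al. (2017) and Ponnoprat (2023) analyse Rényi privacy for conjugate posteriors, including the Beta and Dirichlet families. The Gamma-function calculation in Corollary 7 is of that kind. What is new is that the same value bounds every model satisfying Assumptions 2 and 3.

Zhou and Liu (2026) express the Rényi divergence through posterior exponential moments of the log-likelihood ratio. They obtain guarantees when that ratio is bounded, sub-Gaussian or sub-exponential under the posterior. Part 1 of Theorem 6 is an elementary tail argument in the same spirit. Part 2 needs no tail hypothesis and identifies the extremal law.

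The closest results in method are those of Gopi et al. (2022, 2023). They compare two strongly log-concave distributions with a Lipschitz log-ratio to two Gaussians. We take from them the strategy of bounding a privacy curve through isoperimetry, and the use of localisation for privacy. Their Lipschitz hypothesis already fails for $\ln(\theta_0/\theta_1)$, and no Gaussian comparison can hold in our setting, because the Beta pair has infinite Rényi divergence at large orders.

Jewson et al. (2023) and Hu et al. (2024) also handle unbounded log-likelihoods. They do so by changing the loss and by introducing contamination, respectively.

#### 6.1.2 Convex Geometry

The localisation lemma is due to Lovász and Simonovits (1993). Our one-dimensional estimate is related to the cross-ratio isoperimetric inequality of Lovász and Vempala (2007), and to the barrier inequalities of Kook and Vempala (2024). In logit coordinates, a symmetric Beta density is a negative power of $\cosh$, one of the model densities of Milman (2017). The integral formula for $V$ is classical; see Güler (1996). The shrinking argument in Lemma 8 follows the analysis of universal portfolios by Blum and Kalai (1999).

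### 6.2 Future Directions

Dimitrakakis et al. also ask whether it helps to adjust the temperature together with the prior. For one sample from an affine model, it does. Let $\epsilon\le1$ and $\delta\le1/e$, take the uniform prior, and raise the likelihood to the power $k=\epsilon/\ln(1/\delta)$. The proofs of (2) and Lemma 8 do not use that likelihoods integrate to one. By (3), $H_\epsilon\le ke^{-\epsilon/k}\le\delta$, while the expected regret is at most $d\ln(1/\delta)/\epsilon$. For small $\epsilon$ and large $n$, this beats the bound of Theorem 10 by a factor of order $1/\epsilon$. We have not determined the best joint choice.

Our results assume exact sampling, and $V$ may be expensive to compute on a general convex set. Assumption 2 also excludes likelihoods that are not log-concave, such as mixtures with unknown component locations.

## Appendix A. Proofs of Main Results

### Proof of Proposition 3

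Let $d=\lceil1/(1-\alpha)\rceil$, so that $\gamma=d(1-\alpha)\in[1,2)$. Write $\theta_0=1-t$ and $\theta_j=t\omega_j$ for $1\le j\le d$. Under the prior, $t\sim\mathrm{Beta}(d\alpha,\alpha)$ and $\omega\sim\mathrm{Dir}(\alpha)$ are independent. Define

$$p_\theta(0)=\frac{1-t}2,\qquad p_\theta(1)=\frac t2,\qquad p_\theta(j,\pm)=\frac{1\pm(\theta_j-t/d)/2}{4d}.$$

These are affine in $\theta$, are nonnegative, and sum to one. They therefore define a mixture model.

Let both datasets contain $m$ copies of each outcome $(j,\pm)$. Add the outcome 1 to $x_m$ and the outcome 0 to $y_m$. The common likelihood is proportional to $\prod_j(1-t^2(\omega_j-1/d)^2/4)^m$. With $S=\sum_j(\omega_j-1/d)^2$, this product lies between $e^{-mt^2S/2}$ and $e^{-mt^2S/4}$.

The density of $\omega$ is continuous and positive near the centre of its $(d-1)$-dimensional simplex. Hence the average of the product over $\omega$ is within constant factors of $(1+t\sqrt m)^{1-d}$, uniformly in $t$ and $m$. Put

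$$w_m(t)=t^{d\alpha-1}(1-t)^{\alpha-1}(t+m^{-1/2})^{1-d}.$$

As $m\to\infty$, this increases to $w(t)=t^{-\gamma}(1-t)^{\alpha-1}$. Up to constant factors, the posterior densities of $t$ under $x_m$ and $y_m$ are the normalisations of $tw_m$ and $(1-t)w_m$.

The function $(1-t)w$ fails to be integrable only at zero, while $tw$ is integrable. By monotone convergence, for each $\eta\in(0,1/2)$,

$$\xi_{y_m}(t>\eta)\to0,\qquad \limsup_m\xi_{x_m}(t\le\eta)=O(\eta^{2-\gamma}).$$

Use the event $\{t>\eta\}$ and let $\eta\to0$. ∎

### Proof of Theorem 4

Let $\mathcal K\subset\mathbb R^{d+1}$ be the cone of affine functions that are nonnegative on $\Theta$. An affine function $f$ with $f(\theta)=\sigma>0$ lies in $\mathcal K$ exactly when $-\nabla f\in\sigma(\Theta-\theta)^\circ$. Integrating over $\sigma$ gives

$$\int_{\mathcal K}e^{-f(\theta)}\,df=d!\,V(\theta). \tag{4}$$

On the simplex, parameterise $f$ by its values at the vertices. Then (4) gives $V(\theta)\propto1/\prod_j\theta_j$, which proves the second claim.

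For the first claim, it suffices to show that $t(1-t)V(\theta(t))$ is log-convex on each chord. Let the endpoints be $u,v$. A nonzero supporting affine function at $u$ is positive at the midpoint, which is interior, and hence positive at $v$. The same holds with $u$ and $v$ exchanged. Thus $f\mapsto(f(u),f(v))$ maps $\mathcal K$ onto the quadrant $[0,\infty)^2$. Its fibres are compact, since the value of $f$ at the midpoint is fixed on each.

Let $M(y)$ be the $(d-1)$-dimensional volume of the fibre over $y$, with $M=1$ if $d=1$. By (4),

$$V(\theta(t))\propto\int_{(0,\infty)^2}e^{-(1-t)y_1-ty_2}M(y)\,dy. \tag{5}$$

Call a finite function on $(0,\infty)^2$ a *distribution function* if it equals $\omega([0,y_1)\times[0,y_2))$ for a positive measure $\omega$ on $[0,\infty)^2$. This class is closed under positive mixtures that remain finite. It is also closed under products: push the product measure forward by the coordinatewise maximum. It contains $1$, $y_1$ and $y_2$. For $0<s<1$, it also contains

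$$\min\{(1-s)y_1,sy_2\}=\int_0^\infty\mathbb I\{y_1>\sigma/(1-s),\ y_2>\sigma/s\}\,d\sigma.$$

We claim that $M$ is a distribution function. Assume $d\ge2$. By the Brunn–Minkowski inequality, $g=M^{1/(d-1)}$ is concave, and it is homogeneous of degree one. Apply Green's representation to the nonnegative concave function $\gamma(s)=g(s,1-s)$. With the positive measure $\mu=-\gamma''$, it gives

$$g(y)=\gamma(1-)y_1+\gamma(0+)y_2+\int_{(0,1)}\min\{(1-s)y_1,sy_2\}\,d\mu(s).$$

So $g$ is a distribution function, and hence so is $M=g^{d-1}$.

Let $\omega$ represent $M$. Tonelli's theorem in (5) gives

$$t(1-t)V(\theta(t))\propto\int e^{-(1-t)z_1-tz_2}\,d\omega(z).$$

This is log-convex by Hölder's inequality. ∎

### Proof of Theorem 5

Since $\ell<\infty$ almost surely, the two posteriors are mutually absolutely continuous. Put $h=\ln(p_\theta(x)/p_\theta(y))$, so that $|h|\le\rho\ell$. Both posteriors are at most $C\xi$. Under either of them, therefore,

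$$\ell\ \text{ is stochastically dominated by }\ L_*+Z/c,\qquad Z\sim\mathrm{Exp}(1). \tag{6}$$

Let $p,q$ be the posterior densities with respect to $\xi$, and let $S$ be the sum of the two divergences. The normalising constants cancel, so $S=\int h(p-q)\,d\xi$. By (6), $S\le2\rho(L_*+1/c)$.

For the second bound, use Cauchy–Schwarz and the inequality $2(p-q)^2/(p+q)\le(p-q)\ln(p/q)$:

$$S^2\le\int h^2(p+q)\,d\xi\int\frac{(p-q)^2}{p+q}\,d\xi\le\rho^2\,\mathbb E(L_*+Z/c)^2\,S.$$

Finally, $\mathbb E(L_*+Z/c)^2\le(L_*+2/c)^2$. ∎

### Proof of Theorem 6, part 1

With $h$ as above, Jensen's inequality and (6) give

$$\ln\frac{d\xi_x}{d\xi_y}=h-\ln\mathbb E_{\xi_y}e^h\le k\ell+k(L_*+1/c).$$

So under $\xi_x$, the variable $U=\ln(d\xi_x/d\xi_y)-\epsilon k$ is stochastically dominated by $(k/c)(Z-\ln(1/\delta))$. By the memoryless property of $Z$,

$$H_{\epsilon k}(\xi_x\|\xi_y)=\mathbb E_{\xi_x}(1-e^{-U})_+\le\delta\,\mathbb E(1-e^{-kZ/c})=\frac{k\delta}{k+c}.\qquad∎$$

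### Proof of Theorem 6, part 2

We first prove the result on a chord.

**Lemma 14.** Let $J$ be an open interval with closure in $(0,1)$. Let $f$ be positive and log-concave on $J$, and let $a,b$ be positive and concave on $(0,1)$. Let $P,Q$ have densities on $J$ given by

$$p(t)\propto f(t)(t(1-t))^{\alpha-1}a(t)^k,\qquad q(t)\propto f(t)(t(1-t))^{\alpha-1}b(t)^k.$$

Then $H_\epsilon(P\|Q)\le H_\epsilon(P_{\alpha,k}\|Q_{\alpha,k})$ for all $\epsilon\in\mathbb R$.

*Proof.* The functions $a,b$ extend continuously to $[0,1]$. Their Bernstein polynomials of degree at least two are concave, are positive on $(0,1)$, and converge uniformly. Since $H_\epsilon$ is continuous in total variation, we may assume that $a,b$ are polynomials.

Put $h=\ln(p/q)$. If $h$ is constant, then $P=Q$ and the claim is immediate. Otherwise $h$ is smooth and bounded on $J$, with finitely many critical points.

Let $T\sim Q_{\alpha,k}$, and let $W=k\ln(T/(1-T))$ be the log-likelihood ratio of the Beta pair. Its density is

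$$g_*(w)\propto e^{\alpha w/k}(1+e^{w/k})^{-(2\alpha+k)}.$$

Write $G_*(w)=\mathbb P(W>w)$ and $I=g_*\circ G_*^{-1}$, with $I(0)=I(1)=0$. Since $g_*$ is log-concave, $I'=-(\ln g_*)'\circ G_*^{-1}$ is decreasing. Thus $I$ is concave.

*Step 1: a pointwise bound.* We claim that for $t_0\in J$,

$$\frac{q(t_0)}{|h'(t_0)|}\ge\begin{cases}I(Q(t>t_0))&\text{if }h'(t_0)>0,\\ I(Q(t<t_0))&\text{if }h'(t_0)<0.\end{cases} \tag{7}$$

The reflection $t\mapsto1-t$ preserves the hypotheses, so it suffices to treat the first case. Set

$$\nu=\max\{0,-b'(t_0)/b(t_0)\},\qquad \beta(t)=1-\nu(t-t_0).$$

Concavity and positivity give $a'(t_0)/a(t_0)\le1/t_0$ and $\nu\le1/(1-t_0)$. Hence $\beta>0$ on $(0,1)$, and

$$h'(t_0)\le k(1/t_0+\nu). \tag{8}$$

For $\gamma>0$, the map $w(t)=k\ln(\gamma t/\beta(t))$ is an increasing bijection from $\{t>0:\beta(t)>0\}$ onto $\mathbb R$. Choose $\gamma$ so that $G_*(w(t_0))=Q(t>t_0)$. Then $q_*(t)=g_*(w(t))w'(t)$ is a probability density with the same mass as $q$ on each side of $t_0$. Since $w'=k(1+\nu t_0)/(t\beta)$,

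$$q_*(t)\propto t^{\alpha-1}\beta^{\alpha+k-1}(\beta+\gamma t)^{-(2\alpha+k)}.$$

On $J$, therefore,

$$\frac q{q_*}\propto f\cdot\Big(\frac{1-t}{\beta}\Big)^{\alpha-1}\cdot(\beta+\gamma t)^{2\alpha+k}\cdot\Big(\frac b\beta\Big)^k.$$

The first and third factors are log-concave. So is the second, because $\alpha\ge1$ and $\beta\ge\nu(1-t)$, which gives

$$\Big(\ln\frac{1-t}\beta\Big)''=-\frac1{(1-t)^2}+\frac{\nu^2}{\beta^2}\le0.$$

If $\nu=0$, the fourth factor is log-concave too. If $\nu>0$, it is maximal at $t_0$, since $b$ lies below its tangent $b(t_0)\beta$.

In both cases, $q/q_*$ lies below a log-concave function that agrees with it at $t_0$. A log-concave function is at most its value at $t_0$ on one whole side of $t_0$. On that side, $q\le(q(t_0)/q_*(t_0))\,q_*$, where we set $q=0$ outside $J$. The two densities give this side the same positive mass. Hence

$$q(t_0)\ge q_*(t_0)=I(Q(t>t_0))\,k(1/t_0+\nu).$$

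Together with (8), this proves (7).

*Step 2: the law of $h$.* Let $G(w)=Q(h>w)$, and let $(w_-,w_+)$ be the interior of $h(J)$. Exclude the finitely many critical and endpoint values of $h$. At every other $w\in(w_-,w_+)$, the function $G$ is continuously differentiable and

$$-G'(w)=\sum_{t\in J:\,h(t)=w}\frac{q(t)}{|h'(t)|}.$$

The set $\{h>w\}$ is a finite union of intervals $J_i$ with disjoint closures. Let $z_i$ and $z_i'$ be the $Q$-masses to the left and right of $J_i$. By (7), the endpoints of $J_i$ contribute at least $I(1-z_i)+I(1-z_i')$ to the sum. This remains true when an endpoint of $J_i$ is an endpoint of $J$, because $I(1)=0$.

Both $I(z)$ and $I(1-z)$ are concave and vanish at $z=0$, so both are subadditive. It follows that

$$-G'(w)\ge\sum_iI(1-z_i-z_i')=\sum_iI(Q(J_i))\ge I(G(w)). \tag{9}$$

*Step 3: comparison of the curves.* The map $G_*^{-1}\circ G$ is an increasing homeomorphism from $(w_-,w_+)$ onto $\mathbb R$. By (9), its derivative is at least one outside a finite set. Its inverse $\tau$ is therefore increasing, bounded and 1-Lipschitz. Moreover, $\tau(W)$ has the law of $h$ under $Q$.

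Put $X=e^{\tau(W)}$ and $Y=e^W$. Both have mean one. The function $\tau(w)-w$ is nonincreasing and vanishes at some $w_0$. Thus

$$Y\le X\le e^{w_0}\ \text{ on }\{W\le w_0\},\qquad e^{w_0}\le X\le Y\ \text{ on }\{W\ge w_0\}.$$

If $\epsilon\ge w_0$, then $(X-e^\epsilon)_+\le(Y-e^\epsilon)_+$ pointwise. If $\epsilon<w_0$, then $(e^\epsilon-X)_+\le(e^\epsilon-Y)_+$ pointwise. Since the means are equal, both cases give $\mathbb E(X-e^\epsilon)_+\le\mathbb E(Y-e^\epsilon)_+$. ∎

To pass to $d$ dimensions, we use the following case of the localisation lemma.

**Lemma 15 (Lovász and Simonovits, 1993).** Let $g_1,g_2$ be continuous, compactly supported functions on $\mathbb R^d$ with positive integrals. There are points $u',v'\in\mathbb R^d$ and an affine function $l:[0,1]\to[0,\infty)$, not identically zero, such that

$$\int_0^1l(s)^{d-1}g_i((1-s)u'+sv')\,ds>0,\qquad i=1,2.$$

Put $\delta=H_\epsilon(P_{\alpha,k}\|Q_{\alpha,k})$, and note that $\delta\ge(1-e^\epsilon)_+$. Suppose that (2) fails. By approximating an indicator, we find a continuous $\zeta:\mathbb R^d\to[0,1]$ and a number $z$ such that

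$$\mathbb E_{\xi_x}\zeta>e^\epsilon z+\delta,\qquad \mathbb E_{\xi_y}\zeta<z.$$

The posterior densities $p,q$ are log-concave, and hence continuous on $\Theta$. Define the cutoff

$$\chi(\theta)=\min\{1,(\operatorname{dist}(\theta,\Theta^c)/\eta-1)_+\}.$$

It is continuous, has compact support in $\Theta$, and is concave on the convex set where it is positive. It increases to one on $\Theta$ as $\eta\downarrow0$. For small $\eta$, Lemma 15 therefore applies to

$$g_1=\chi p\,(\zeta-e^\epsilon z-\delta),\qquad g_2=\chi q\,(z-\zeta).$$

If $u'=v'$, then $e^\epsilon z+\delta<\zeta(u')<z$. This gives $(1-e^\epsilon)\zeta(u')>\delta$, which is impossible.

Otherwise, the part of the segment where $l\chi>0$ lies on a chord. In the chord parameter, its interior is a nonempty interval $J$ with closure in $(0,1)$. By Assumptions 2 and 3,

$$f=l^{d-1}\chi\,r\,\xi/(t(1-t))^{\alpha-1}$$

is positive and log-concave on $J$. Form $P,Q$ from $f,a,b$ as in Lemma 14. The two inequalities of Lemma 15 say that $\mathbb E_P\zeta>e^\epsilon z+\delta$ and $\mathbb E_Q\zeta<z$. Hence $H_\epsilon(P\|Q)>\delta$, contradicting Lemma 14. ∎

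### Proof of Corollary 7

Let $X=d\xi_x/d\xi_y$ under $\xi_y$, and let $Y=e^W$ as above. Both have mean one, and (2) says that $\mathbb E(X-s)_+\le\mathbb E(Y-s)_+$ for all $s>0$. For independent copies, replace one factor at a time in $\mathbb E(X_1\cdots X_N-e^\epsilon)_+$, conditioning on the others. This proves part 1.

Integrating the same inequality against $\lambda(\lambda-1)s^{\lambda-2}\,ds$ gives $\mathbb EX^\lambda\le\mathbb EY^\lambda$. The Beta integral shows that $\mathbb EY^\lambda$ is the stated ratio of Gamma functions. With $\sigma=(\lambda-1)k$ and $\psi=(\ln\Gamma)'$,

$$\ln\mathbb EY^\lambda=\int_0^\sigma[\psi(\alpha+k+s)-\psi(\alpha-\sigma+s)]\,ds\le\sigma(k+\sigma)\psi_1(\alpha-\sigma),$$

because $\psi_1$ is decreasing. Rényi divergence is additive over products, so part 2 follows.

For part 3, put $\Lambda=\ln(1/\delta)$ and $\lambda=1+2\Lambda/\epsilon\le3\Lambda/\epsilon$. Then $\alpha-\sigma-1\ge6Nk^2\Lambda/\epsilon^2$. Since $\psi_1(s)\le1/(s-1)$ for $s>1$, part 2 gives $D_\lambda\le\epsilon/2$. Markov's inequality, as in Mironov (2017), yields $H_\epsilon\le e^{(\lambda-1)(D_\lambda-\epsilon)}\le\delta$. ∎

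### Proof of Lemma 8

A concave function on the bounded set $\Theta$ is bounded above, so $R_x$ is finite and convex. Given $\eta>0$, choose $\theta^*$ with $R_x(\theta^*)\le\eta$. For $\lambda\in(0,1)$, put $\theta_\lambda=\lambda\theta+(1-\lambda)\theta^*$.

By convexity, $R_x(\theta_\lambda)\le\lambda R_x(\theta)+\eta$ and $\Theta-\theta_\lambda\supseteq\lambda(\Theta-\theta)$. The inclusion gives $V(\theta_\lambda)\le\lambda^{-d}V(\theta)$, so

$$\xi^{(\alpha)}(\theta_\lambda)\ge\lambda^{(\alpha-1)d}\xi^{(\alpha)}(\theta).$$

The map $\theta\mapsto\theta_\lambda$ sends $\Theta$ into itself with Jacobian $\lambda^d$. Therefore

$$\int e^{-R_x}\,d\xi^{(\alpha)}\ge e^{-\eta}\lambda^{\alpha d}\int e^{-\lambda R_x}\,d\xi^{(\alpha)}.$$

Let $\eta\to0$ and set $\lambda=1-s$ to obtain the first claim. Jensen's inequality and $s\to0$ give the second. ∎

### Proof of Theorem 10

We begin with a consequence of privacy. Suppose that $P,Q$ are mutually absolutely continuous and that $H_\epsilon\le\delta$ in both directions. Put $U=\ln(dP/dQ)$. Applying the two inequalities to $\{U>2\epsilon\}$ and $\{U<-2\epsilon\}$ gives

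$$Q(|U|>2\epsilon)\le\frac\delta{e^{2\epsilon}-e^\epsilon}+\frac\delta{1-e^{-\epsilon}}\le\frac{3\delta}\epsilon\le\frac1{48}. \tag{10}$$

*The datasets.* Put $\Lambda=\ln(1/\delta)$ and

$$M=\min\{n,\lceil N\Lambda/(8\epsilon^2)\rceil\},\qquad K=\min\{\lfloor d/2\rfloor,\lfloor n/M\rfloor\}.$$

For each $j\le K$, place $M$ records either all in category $2j-1$ or all in category $2j$. Place the remaining records in category 0. This gives $2^K$ datasets. Write $n_i$ for the counts. Since KL divergence dominates squared Hellinger distance,

$$R_x\ge\sum_{j=1}^KS_j,\qquad S_j=\sum_{i\in\{2j-1,2j\}}(\sqrt{n_i}-\sqrt{n\theta_i})^2.$$

Fix $j$ and the choices for the other pairs. Let $\pi_s$ be the posterior when pair $j$ has counts $(M-s,s)$, and put $h=\ln(\theta_{2j}/\theta_{2j-1})$. There are constants $z_0,\dots,z_{M-1}$ such that $d\pi_{s+1}/d\pi_s=e^{h-z_s}$.

*The constants change slowly.* Let $\bar h$ be the sum of $h$ over the $N$ samples, and let $A_s=\{|\bar h-Nz_s|>2\epsilon\}$. By (10), $\pi_s^N(A_s)\le3\delta/\epsilon$.

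Let $m=\lceil\Lambda/(2\epsilon)\rceil$, and take $i\le m$ with $s+i\le M-1$. Iterating the privacy inequality $i$ times gives

$$\pi_{s+i}^N(A_s)\le e^{i\epsilon}\big(\pi_s^N(A_s)+\delta/\epsilon\big)\le\frac{4e\sqrt\delta}\epsilon\le\frac e3.$$

Since $e/3+1/48<1$, some outcome lies outside both $A_s$ and $A_{s+i}$. Hence $|z_{s+i}-z_s|\le4\epsilon/N$. As $(M-1)/m\le N/(4\epsilon)$, we obtain

$$|z_{M-1}-z_0|\le\Big\lceil\frac{M-1}m\Big\rceil\frac{4\epsilon}N\le5.$$

*One endpoint fits badly.* Either $z_0\ge-5/2$ or $z_{M-1}\le5/2$. A single sample is also $(\epsilon,\delta)$-private, so (10) applies to it.

In the first case, $\pi_0(h\ge-9/2)\ge1/2$. On that event,

$$S_j\ge\min_{w\ge0}\{(\sqrt M-w)^2+e^{-9/2}w^2\}=\frac M{1+e^{9/2}}\ge\frac M{92}.$$

In the second case, $\pi_M(h\le9/2)\ge1/2$, and the same bound holds by symmetry. The average of $\mathbb ES_j$ over the two choices for pair $j$ is thus at least $M/368$.

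Averaging over all $2^K$ datasets gives $\max_x\mathbb E_{\xi_x}R_x\ge KM/368$. If $K=\lfloor n/M\rfloor$, then $KM\ge n/2$. Otherwise $M<n$ and $K\ge d/3$, so $KM\ge dN\Lambda/(24\epsilon^2)$. Since $24\cdot368<10^4$, the theorem follows. ∎

### Proof of Proposition 11

Let $\gamma=2\delta$, $L_1=L_0+c^{-1}\ln(C/2)$ and $L_2=L_0+c^{-1}\ln(C/\gamma)$. For small $\eta>0$, define a model on three datasets $x,y,w$ as follows.

| $\theta$ | $\xi(\theta)$ | $p_\theta(x)$ | $p_\theta(y)$ |
|---|---|---|---|
| 0 | $1-(1+\gamma)/C$ | $\eta^2$ | $\eta^2$ |
| 1 | $1/C$ | $\eta(1-\gamma)$ | $\eta(1-\gamma)e^{kL_1}$ |
| 2 | $\gamma/C$ | $\eta$ | $\eta e^{-kL_2}$ |

The remaining probability goes to $w$. Put $\rho(x,y)=k$, and place $w$ at a sufficiently large common distance from $x$ and $y$. Then $\ell(0)\le L_0$, $\ell(1)=L_1$ and $\ell(2)=L_2$. The tail condition holds because $(1+\gamma)/C\le e^{-c(L_1-L_0)}$ and $\gamma/C=e^{-c(L_2-L_0)}$.

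For the likelihood condition, note that $C\phi(x)\ge\eta$ and $C\phi(y)\ge\max\{p_1(y),\eta e^{-kL_2}\}$. Also $p_\theta(w)\in[1/2,1]$ for small $\eta$. So $p_\theta\le C\phi$ on all three datasets when $\eta$ is small.

As $\eta\to0$, we have $\xi_x(\{2\})\to2\delta$. On the other hand,

$$e^{\epsilon'}\xi_y(\{2\})\le4\delta\,e^{\epsilon'-k(L_1+L_2)}<\delta,$$

and the middle term does not depend on $\eta$. The event $\{2\}$ proves the claim for small $\eta$. ∎

## Appendix B. Proofs of Examples

### Proof of Lemma 12

On a chord, $A(\theta(1/2))$ is positive definite. Simultaneous diagonalisation gives

$$\det A(\theta(t))\propto\prod_i(1+\lambda_i(t-1/2)),$$

with real $\lambda_i$ and every factor positive on $(0,1)$. The determinant vanishes at both endpoints. Hence one factor is proportional to $t$ and another to $1-t$. The product of the remaining factors is log-concave, and so is its power $\alpha-1$. ∎

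### Proof of Lemma 13

In each case we work in affine coordinates on the parameter set. The likelihood is a product of positive affine functions. In cases 1 and 2, replacing a record changes one factor. In case 3, changing the value of node $j$ in one record changes at most $1+\deg j$ factors. Lemma 2 with $\kappa=1$ gives Assumption 2.

Assumption 3 follows from Lemma 12. In case 1, take $A(\theta)=\operatorname{diag}(\theta_0,\dots,\theta_d)$. In case 2, take $A(\theta)=\theta$. In case 3, take the diagonal matrix of all table entries. ∎
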